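\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{Recursive utility under partial information over long horizons:\\ when K-ignorance reduces to the worst drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We study recursive utility with K-ignorance over a long horizon $T$, when the appreciation rate is hidden, bounded and independent of the return noise. Suppose that the rate varies on the time scale of the horizon, has no predictable jumps, and starts from a law with connected support. We prove that, for every $K>0$, the lower expectation of any bounded functional of the rate converges to its essential infimum. The optimal logarithmic growth rate is then asymptotically at most that of the worst drift path, while for $K=0$ it is the average over all paths. For a constant rate with any compactly supported prior, we find the limiting growth rate for every $K$. It is governed by the connected components of the $K$-neighbourhood of the support. If this neighbourhood is connected and contains the origin, the logarithmic value stays bounded as $T\to\infty$. Under a mild lower bound on the prior mass of small balls, we also find the growth rate when $K\to0$ and $K\log T$ converges to a positive number.

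\medskip
\textbf{Key words.} recursive utility, partial information, K-ignorance, nonlinear filtering, long-run growth

\section{Introduction}

Consider an investor who cannot observe the appreciation rate $\mu$ of $d$ stocks. She estimates it from prices, but does not fully trust her estimate $\hat\mu$. She ranks terminal wealth $X_T$ by the initial value of the backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
Y_t=u(X_T)-\int_t^TK|Z_s|ds-\int_t^TZ_s\cdot d\widehat W_s,
\end{equation}
where $\widehat W$ is the innovation process. This is the K-ignorance of Chen and Epstein \cite{CE}. It takes the lowest expected utility over all models whose drift stays within $K$ of $\hat\mu$. We ask what learning is worth to this investor when $T$ is large. One may expect that she learns the drift and then loses only $K$ units of it to ambiguity. We show that the loss is typically much larger, and that it need not vanish as $K\downarrow0$.

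Under full information the long run is well understood. With a known drift $\theta$, logarithmic utility grows at the rate $\frac12(|\theta|-K)_+^2$. By the nonlinear law of large numbers, average returns are asymptotically confined to the $K$-ball around $\theta$; see Epstein and Schneider \cite{ES1} and Peng \cite{Pe}. Knispel \cite{Kn} treated robust long-run growth with an observed factor.

Under partial information, Miao \cite{Mi} placed K-ignorance around a Bayesian filter, and Liu \cite{Li} did so for hidden regimes. Ji and Shi \cite{JS}, whose model we use, characterized the saddle point for concave generators and computed it in several examples. Liang, Liu and Ma \cite{LLM} recently derived Isaacs equations for more general neighbourhoods of the posterior mean. These works concern a fixed horizon. Epstein and Schneider \cite{ES2} study a different model of learning, based on sets of priors and likelihoods. Without ambiguity, B\"auerle and Grether \cite{BG} showed that a Bayesian investor who is more risk averse than the logarithmic one acts in the long run on the least favourable drift. The effect found here does not come from risk aversion. It is a property of the nonlinear expectation $\cE_T$ defined by (\ref{bsde}).

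Our main result concerns drifts $\mu_t=\xi_{t/T}$, where $\xi$ is any bounded c\`adl\`ag process that is independent of the noise and has no predictable jumps. No Markov property is assumed. If the law of $\xi_0$ has connected support, then for every $K>0$ and every bounded measurable $F$,
\[
\lim_{T\to\infty}\cE_T[F(\xi)]=\essinf F(\xi)
\]
(Theorem \ref{main}). Thus only the null sets of the law of $\xi$ matter in the limit. Let $V_T$ be the optimal logarithmic value and let $r_*$ be the essential infimum of $\|\xi\|=\|\xi\|_{L^2[0,1]}$. Under the same assumptions, Theorem \ref{growth} gives
\[
\limsup_{T\to\infty}\frac{V_T}T\le\frac{r_*^2}2\quad\text{for every }K>0,
\qquad\text{whereas}\qquad
\lim_{T\to\infty}\frac{V_T}T=\frac{E\|\xi\|^2}2\quad\text{for }K=0.
\]
The upper bound extends to all Lipschitz generators below $-c\min(|z|,|z|^2)$, $c>0$, concave or not. If $\xi$ is also uniformly stochastically continuous, as Feller processes on compact sets are, then $\liminf V_T/T\ge\frac12(r_*-K)_+^2$. So the upper bound is sharp as $K\downarrow0$.

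For a constant drift with a compactly supported prior we obtain exact limits for every $K>0$ (Theorem \ref{static}). The worst case moves freely inside each connected component of the $K$-neighbourhood of the support, and a gap wider than $2K$ blocks it with positive probability. If the neighbourhood is connected and contains $0$, then $V_T$ is bounded. Under a mild condition on the prior, small $K$ acts like moving the drift a distance $K\log T$ along the support (Theorem \ref{speed}). For a general time-varying drift and fixed $K$, we obtain only the two bounds above, not the exact growth rate.

The cause of these effects is feedback. A perturbation of the returns moves the filter, and the next perturbation is measured from the new filter. Related fragility is known for adaptively biased random sources \cite{SV}, and for slow learning under a fixed small misspecification \cite{FII}. The latter paper uses powers of posterior odds as supermartingales, a device that reappears in our one-dimensional computations. The main difficulty in Theorem \ref{main} comes from the short episodes in which the filter suspects a jump. For two-state chains these are the spikes studied in \cite{BCNP}. We show that, for any signal as above and in any dimension, the posterior in such an episode is essentially carried by two points. A bounded push, started early enough, then changes the odds by the required factor.

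Section 2 sets up the problem and its dual. Section 3 solves the case of a constant drift. Section 4 proves the main theorem, and Section 5 treats small ambiguity.

\section{The problem of recursive utility maximization over a long horizon}

\subsection{Formulation of the problem}

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,P)$.

\begin{assumption}\label{ass}
The process $(\xi_s)_{0\le s\le1}$ is c\`adl\`ag, independent of $W$, and bounded in Euclidean norm by a constant $M>0$. It is quasi-left-continuous in its usual filtration $(\mathcal F^\xi_s)$, that is, $\xi_\tau=\xi_{\tau-}$ a.s.\ for every predictable time $0<\tau\le1$.
\end{assumption}

This assumption is in force throughout. It covers constant drifts, bounded continuous processes, finite Markov chains, and bounded continuous functions of Feller processes. The jump times of $\xi$ are totally inaccessible, and such times have continuous compensators \cite[Chapter I]{JSh}.

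Put $\xi_s=\xi_1$ for $s>1$. For the horizon $T$ let $\mu_t=\xi_{t/T}$. As in \cite[Section 3]{JS}, the interest rate is zero and the volatility is the identity, so the cumulative returns are
\[
R_t=\int_0^t\mu_sds+W_t .
\]
The investor observes the augmented filtration $\mathbb G=(\G_t)$ of $R$. Let $\hat\mu_t=E[\mu_t|\G_t]$. The innovation $\widehat W=R-\int\hat\mu\,dt$ is a $\mathbb G$-Brownian motion with the martingale representation property \cite[Chapter 8]{Ka}. Hence Lipschitz BSDEs driven by $\widehat W$ are well posed.

Let $\mathcal B$ be the set of $\mathbb G$-progressive processes with $|\gamma|\le K$, which we call controls. Define $P_\gamma$ on all of $\mathcal F$ by
\[
\frac{dP_\gamma}{dP}=\exp\Big(\int_0^T\gamma\cdot d\widehat W-\frac12\int_0^T|\gamma|^2dt\Big).
\]
Conditional laws given $\G_T$ are the same under $P$ and $P_\gamma$. Under $P_\gamma$,
\[
dR=m^\gamma dt+dB,\qquad m^\gamma:=\hat\mu+\gamma,
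\]
where $B$ is a $\mathbb G$-Brownian motion. For $\eta\in L^2$ set $\cE_T[\eta]=\inf_{\gamma\in\mathcal B}E_\gamma\eta$. This is the initial value of (\ref{bsde}) with terminal condition $E[\eta|\G_T]$; see \cite[Sections 3 and 4]{JS}. The logarithmic value is
\[
V_T=\sup_X\cE_T[\log X_T],
\]
where $X$ ranges over positive self-financing $\mathbb G$-adapted wealth processes with $X_0=1$ and $\log X_T\in L^2$.

We write $\Pi$ for the projection onto the closed ball $\{|x|\le K\}$. We often use the entropy inequality
\begin{equation}\label{ent}
P_\gamma(A)\le\frac{\KL(P_\gamma|P)+\log2}{\log(1/P(A))},\qquad
\KL(P_\gamma|P)=\frac12E_\gamma\int_0^T|\gamma|^2dt .
\end{equation}

\subsection{Dual formulation of the problem}

Let $Z_\gamma=\exp(-\int_0^Tm^\gamma\cdot dB-\frac12\int_0^T|m^\gamma|^2dt)$. This is the density of the risk neutral measure with respect to $P_\gamma$ on $\G_T$, so every wealth process satisfies
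\begin{equation}\label{budget}
E_\gamma[Z_\gamma X_T]\le1 .
\end{equation}
The next lemma is the $d$-dimensional form of the logarithmic example in \cite{JS}.

\begin{lemma}\label{dual}
$V_T=\min_{\gamma\in\mathcal B}\frac12E_\gamma\int_0^T|m^\gamma|^2dt$.
\end{lemma}

\begin{pf}
Jensen's inequality and (\ref{budget}) give $E_\gamma\log X_T\le\frac12E_\gamma\int|m^\gamma|^2dt$ for all $X$ and $\gamma$. Conversely, let $(y,z)$ solve the BSDE with terminal value $0$ and Lipschitz generator $\min_{|g|\le K}\{\frac12|\hat\mu+g|^2+g\cdot z\}$. Let $\gamma^*$ be the minimizer, and invest the bounded proportions $\phi=\hat\mu+\gamma^*$. For every $\gamma$,
\[
y_0=E_\gamma\int_0^T\big(\tfrac12|\phi|^2+(\gamma^*-\gamma)\cdot z\big)dt,\qquad
E_\gamma\log X_T-y_0=E_\gamma\int_0^T(\phi+z)\cdot(\gamma-\gamma^*)dt\ge0,
\]
by the first order condition for $\gamma^*$. Hence $V_T\ge y_0=\frac12E_{\gamma^*}\int|m^{\gamma^*}|^2dt$.
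\end{pf}

\section{Constant drift}

In this section $\xi\equiv\theta$, where $\theta$ has law $\nu$ with compact support $\Theta$, and $K>0$. Write $d_A$ for the distance to a set $A$. The open set $O=\{d_\Theta<K\}$ has finitely many connected components $O_1,\dots,O_n$, since each contains a ball of radius $K$. The \emph{clusters} $\Theta_i=\Theta\cap O_i$ are compact, have positive mass, and are at least $2K$ apart. Moreover $O_i=\{d_{\Theta_i}<K\}$.

Let $\mathcal Q$ be the closure of the set of vectors $(P_\gamma(\theta\in\Theta_i))_{i\le n}$, taken over all horizons and all controls. For numbers $c_1,\dots,c_n$ put
\[
\cM[c_i]=\min_{p\in\mathcal Q}\sum_ip_ic_i .
\]
If $O$ is connected, this is just $c_1$.

Let $\bar R_t=R_t/t$. The posterior is $\nu_t(dx)=e^{H_t-t|\bar R_t-x|^2/2}\nu(dx)$, where
\[
H_t=-\log\int e^{-t|\bar R_t-x|^2/2}\nu(dx)\ge0 .
\]
By compactness, $\underline\nu(r)=\inf_{a\in\Theta}\nu(\{|x-a|<r\})$ is positive for $r>0$. So
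\[
\eps(t)=\inf_{r>0}\Big\{r+\Big(\frac2t\log\frac1{\underline\nu(r)}\Big)^{1/2}\Big\}
\]
decreases to $0$ as $t\to\infty$.

\begin{lemma}\label{pot}
Let $\gamma\in\mathcal B$, $e=\bar R-\hat\mu$ and $v=\gamma-e$. Then
\begin{gather}
\max\{|e_t|,d_\Theta(\bar R_t)\}\le\sqrt{2H_t/t}\le d_\Theta(\bar R_t)+\eps(t),\label{conc}\\
d\bar R=\frac{v\,dt+dB}t,\qquad dH=\frac12\Big(|\gamma|^2-|v|^2+\frac dt\Big)dt+e\cdot dB.\label{ito}
\end{gather}
If $0<\alpha<1$ and $K^2/(1-\alpha)+d/t_1\le K'^2$ with $K'>0$, then
\begin{equation}\label{conf}
P_\gamma\Big(\sup_{t_1\le t\le T}d_\Theta(\bar R_t)\ge K'\,\Big|\,\G_{t_1}\Big)\le\exp\big(\alpha(H_{t_1}-K'^2t_1/2)\big).
\end{equation}
\end{lemma}

\begin{pf}
We have $0\le\KL(\nu_t|\nu)=H_t-\frac t2\int|\bar R_t-x|^2\nu_t(dx)$, which gives the first inequality in (\ref{conc}). For the second, restrict the integral defining $H_t$ to a ball of radius $r$ around a point of $\Theta$ nearest to $\bar R_t$.

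Next, $H_t=|R_t|^2/(2t)-\int_0^t\hat\mu\cdot dR+\frac12\int_0^t|\hat\mu|^2ds$. By It\^o's formula, $H$ has martingale part $\int e\cdot dB$ and drift $e\cdot\gamma-\frac12|e|^2+\frac d{2t}$. This is (\ref{ito}).

Finally, $e\cdot\gamma-\frac{1-\alpha}2|e|^2\le\frac{K^2}{2(1-\alpha)}$. So $\exp(\alpha(H_t-K'^2t/2))$ is a positive supermartingale for $t\ge t_1$. By (\ref{conc}) it is at least $1$ when $d_\Theta(\bar R_t)\ge K'$, and (\ref{conf}) follows.
\end{pf}

Inside $O$ the filter is eventually closer than $K$ to the empirical mean. A control can therefore cancel the filter and prescribe the drift. Below, $c$ and $C$ denote positive constants that do not depend on $t$ or $T$.

\begin{lemma}\label{steer}
(i) Let $\beta>0$ and $\eps(t)\le\beta$. Let $(y_s)_{s\ge t}$ be a $\G_t$-measurable Lipschitz curve with
\[
d_\Theta(y_s)+s|\dot y_s|\le K-5\beta,\qquad|\bar R_t-y_t|\le\beta .
\]
Use $\gamma_s=\Pi(y_s+s\dot y_s-\hat\mu_s)$ after time $t$. Then, given $\G_t$, with $P_\gamma$-probability at least $1-2de^{-\beta^2t/(2d)}$,
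\[
m^\gamma_s=y_s+s\dot y_s\quad\text{and}\quad|\bar R_s-y_s|\le\beta\Big(\frac ts+\frac12\Big)\qquad\text{on }[t,T].
\]
(ii) Fix $z_i\in O_i$. For every small $\beta>0$ there is $\lambda\ge2$ such that, for all large $t$, some control after time $t$ has the following property. On $\{d_{\Theta_i}(\bar R_t)\le K/4\}$, with conditional probability at least $1-Ce^{-ct}$, we have $m^\gamma_s=z_i$ and $|\bar R_s-z_i|\le\beta$ on $[\lambda t,T]$.
\end{lemma}

\begin{pf}
(i) The event $\{|B_s-B_t|<\beta s/2\text{ for all }s\in[t,T]\}$ has at least the stated probability. As long as $|\bar R_s-y_s|\le2\beta$, (\ref{conc}) gives
\[
|y_s+s\dot y_s-\hat\mu_s|\le s|\dot y_s|+2\beta+\big(d_\Theta(y_s)+2\beta+\beta\big)\le K .
\]
So the projection is inactive, and $R_s-sy_s=R_t-ty_t+B_s-B_t$. On the above event this has norm at most $\beta t+\beta s/2<2\beta s$. Hence the level $2\beta$ is never reached.

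(ii) Join each point of a finite $K/4$-net of $\Theta_i$ to $z_i$ by a polygonal path in $O_i$. Join $\bar R_t$ to the nearest net point by a segment, on which $d_\Theta\le K/2$. The resulting paths have bounded length and lie in $\{d_\Theta\le K-6\beta\}$ for small $\beta$. Follow them with $s|\dot y_s|=\beta$, stay at $z_i$ afterwards, and apply (i).
\end{pf}

\begin{theorem}\label{static}
Let the drift be constant with compactly supported prior $\nu$, and let $K>0$.
\begin{enumerate}
\item[(i)] For bounded Borel $g$, $\ \lim_T\cE_T[g(\theta)]=\cM[\essinf_{\Theta_i}g]$, where essential infima refer to $\nu$.
\item[(ii)] For bounded continuous $\varphi$, $\ \lim_T\cE_T[\varphi(R_T/T)]=\cM[\inf_{O_i}\varphi]$.
\item[(iii)] $\lim_TV_T/T=\cM[\frac12(d_{\Theta_i}(0)-K)_+^2]$.
\item[(iv)] If $\Theta_i$ is at distance more than $2K$ from the other clusters, then $\min_{p\in\mathcal Q}p_i>0$.
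\item[(v)] If $O$ is connected and contains $0$, then $\sup_T\sup_X\cE_T[X_T^\varrho]<\infty$ for some $\varrho>0$. In particular $\sup_TV_T<\infty$.
\end{enumerate}
\end{theorem}

\begin{pf}
\textbf{Step 1: lower bounds in (i)--(iii).} For (i) the bound follows from the definition of $\mathcal Q$. For $0<\alpha<1$, H\"older's inequality gives
\[
P_\gamma(A)\le P(A)^\alpha\exp\Big(\frac{\alpha K^2T}{2(1-\alpha)}\Big).
\]
Take $A=\{|W_T|>(K+\delta)T\}$ and $\alpha$ small. Then $P_\gamma(A)\to0$ uniformly in $\gamma$. On $\{\theta\in\Theta_i\}\setminus A$, the point $\bar R_T$ is within $\delta$ of $O_i$. This gives the lower bound in (ii). For (iii), use Lemma \ref{dual}, the inequality
\begin{equation}\label{jensen}
\frac1T\int_0^T|m^\gamma|^2dt\ge|\bar R_T-B_T/T|^2,
\end{equation}
and the lower bound in (ii) with $\varphi(y)=\frac12(|y|\wedge(M+K))^2$.

\textbf{Step 2: upper bounds in (ii) and (iii).} Fix a control on some interval $[0,t_0]$, and let $p_i=P_\gamma(\theta\in\Theta_i)$. Continue with $\gamma=0$ up to a time $t$. This does not change $P_\gamma$, and $\bar R_t\to\theta$ a.s. Hence $P_\gamma(d_{\Theta_i}(\bar R_t)\le K/4)\to p_i$ as $t\to\infty$. After time $t$ use Lemma \ref{steer}(ii). Let $T\to\infty$, then $t\to\infty$, then $\beta\to0$. We get the upper bounds $\sum p_i\varphi(z_i)$ and $\frac12\sum p_i|z_i|^2$. Now minimize over $z_i$ and $p$.

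\textbf{Step 3: upper bound in (i).} Let $A_i'=\{x\in\Theta_i:g(x)\le\essinf_{\Theta_i}g+\delta\}$, and choose $z_i$ in the support of $\nu$ restricted to $A_i'$. For small $\beta\le K/6$ put $A_i=A_i'\cap\{|x-z_i|<\beta\}$. Proceed as in Step 2 until $t'=\lambda t$. On $\{|\bar R_{t'}-z_i|\le\beta\}$, switch to $\gamma=\Pi(\hat\mu^i-\hat\mu)$, where $\hat\mu^i_s$ is the mean of $\nu_s(\cdot|A_i)$.

Under $P(\cdot|\G_{t'},\theta\in A_i)$, the process $R$ has $\mathbb G$-drift $\hat\mu^i$. Under this measure $|\bar R_s-z_i|\le2\beta$ for all $s\ge t'$, except with probability $Ce^{-ct}$. In that case $|\hat\mu^i-\hat\mu|\le6\beta\le K$ by (\ref{conc}), so the projection is inactive. The two Girsanov densities agree on this event. Hence this law of $R$ and its controlled law are within $Ce^{-ct}$ in total variation.

Also $\nu_T(A_i)\to1$ a.s.\ on $\{\theta\in A_i\}$, by martingale convergence. Since $P_\gamma(\theta\in A_i)=E_\gamma\nu_T(A_i)$, we get $\liminf_TP_\gamma(\theta\in A_i)\ge p_i-o(1)$ as $t\to\infty$. This proves (i).

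\textbf{Step 4: proof of (iv).} Choose $K'>K$ with $2K'$ less than the distance in question. Fix a small $\alpha$ and a large $t_1$, and let $A=\{d_{\Theta_i}(\bar R_{t_1})\le K/2\}$. By (\ref{conc}), $H_{t_1}\le K^2t_1/2$ on $A$, so the right side of (\ref{conf}) is at most $1/2$ there. By Cauchy--Schwarz, $P_\gamma(A)\ge P(A)^2e^{-K^2t_1}$.

A continuous path in $\{d_\Theta<K'\}$ cannot leave $\{d_{\Theta_i}<K'\}$. Thus $P_\gamma(d_{\Theta_i}(\bar R_T)<K')\ge c$ for all $\gamma$ and $T\ge t_1$. Extend any finite horizon control by zero and let $T\to\infty$. This gives $P_\gamma(\theta\in\Theta_i)\ge c$.

\textbf{Step 5: proof of (v).} Take $\beta,\lambda$ from Lemma \ref{steer}(ii) with $z_1=0$. Choose $\lambda_0\ge8(2M+K+1)/K$ and a large $t_0$, and put $t_{k+1}=\lambda\lambda_0t_k$. Use $\gamma=0$ before $t_0$, and the following rule on $[t_k,t_{k+1}]$.
\begin{itemize}
\item If $|\bar R_{t_k}|\le\beta$, use Lemma \ref{steer}(i) with $y\equiv0$.
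\item Otherwise use $\gamma=0$ until $\lambda_0t_k$. Then use Lemma \ref{steer}(ii) if it applies, and $\gamma=0$ if not.
\end{itemize}
Since $|m^\gamma|\le M+K$, we have $|\bar R_{t_k}|\le M+K+1$ except with probability $Ce^{-ct_k}$. In the second case $R$ evolves on $[t_k,\lambda_0t_k]$ as under $P$ given $\G_{t_k}$, where
\[
\bar R_{\lambda_0t_k}=\theta+\frac{\bar R_{t_k}-\theta}{\lambda_0}+\frac{W_{\lambda_0t_k}-W_{t_k}}{\lambda_0t_k}.
\]
So $d_\Theta(\bar R_{\lambda_0t_k})\le K/4$ except with probability $Ce^{-ct_k}$.

In both cases, therefore, $|\bar R_{t_{k+1}}|\le\beta$ and $m^\gamma=0$ on $[t_{k+1},t_{k+2}]$, except with probability $Ce^{-ct_k}$. It follows that $I=\int_0^T|m^\gamma|^2dt$ satisfies $P_\gamma(I>x)\le Ce^{-cx}$, uniformly in $T$. With $s=\varrho/(1-\varrho)$, (\ref{budget}), H\"older and Cauchy--Schwarz give
\[
E_\gamma X_T^\varrho\le(E_\gamma Z_\gamma^{-s})^{1-\varrho}\le\big(E_\gamma e^{(2s^2+s)I}\big)^{(1-\varrho)/2}.
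\]
This is bounded in $T$ when $\varrho$ is small.
\end{pf}

\begin{example}\label{two}\rm
Let $d=1$, $K\le a<b$, $\Delta=b-a$ and $\nu=(1-j)\delta_a+j\delta_b$ with $0<j<1$. The posterior probability $J$ of $b$ solves $dJ=\Delta J(1-J)(\gamma\,dt+dB)$. Suppose $\kappa=2K/\Delta<1$, and put
\[
s(x)=\frac{\sin\pi\kappa}{\pi\kappa}\int_0^x\Big(\frac y{1-y}\Big)^\kappa dy .
\]
Then $s(x)\le x$ and $s(1)=1$. The process $s(J)$ is a submartingale for every $\gamma$. For $\gamma\equiv-K$ it is a martingale and $J$ tends to $0$ or $1$. So the least weight of $b$ in $\mathcal Q$ is $s(j)$, and
\[
\lim_TV_T/T=\tfrac12(1-s(j))(a-K)^2+\tfrac12s(j)(b-K)^2 .
\]
If instead $\nu$ has support $[a,b]$, the limit is $\frac12(a-K)^2$ for every $K\in(0,a]$, however little mass $\nu$ puts near $a$.
\end{example}

\section{Slowly varying drift}

We return to a general $\xi$. The objects $\Theta$, $O$, $\Theta_i$, $\mathcal Q$ and $\cM$ are now those of Section 3 for the law $\nu$ of $\xi_0$. The letter $\rho$ denotes a $\mathbb G$-stopping time with $\rho\le T$.

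\subsection{The posterior at a stopping time}

The first lemma says that a jump can be neither foreseen nor detected to within a bounded time.

\begin{lemma}\label{detect}
Let $\tau$ be a totally inaccessible $(\mathcal F^\xi_s)$-stopping time with values in $(0,1]\cup\{\infty\}$, and let $L>0$. Then $\sup_\rho P(|\rho-T\tau|\le L)\to0$ as $T\to\infty$.
\end{lemma}

\begin{pf}
For $j\ge0$ let $t_j=jL$, $E_j=\{t_{j+1}<\rho\le t_{j+2}\}$ and $G_j=\{t_j<T\tau\le t_{j+3}\}$. The probability in question is at most $P(\tau\le2L/T)+\sum_jP(E_j\cap G_j)$. Put
\[
p_j=P(E_j|\G_{t_j}),\qquad q_j=P(G_j|\mathcal F^\xi_{t_j/T}).
\]
Let $P^h,P^{h'}$ be the laws of Brownian motions on an interval of length $2L$ with deterministic drifts bounded by $M$. The Cameron--Martin formula and Cauchy--Schwarz give $P^h(\cdot)^2\le e^{8M^2L}P^{h'}(\cdot)$. Averaging $h'$ over the posterior at $t_j$, we get
\[
P\big(E_j\,\big|\,\xi,(W_t)_{t\le t_j}\big)\le e^{4M^2L}\sqrt{p_j}.
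\]
Since $W$ is independent of $\xi$ and $E\sum p_j\le1$,
\[
\sum_jP(E_j\cap G_j)\le e^{4M^2L}E\sum_jq_j\sqrt{p_j}\le e^{4M^2L}\Big(E\sum_jq_j^2\Big)^{1/2}.
\]
Let $A$ be the compensator of $1_{[\tau,\infty)}$. It is continuous, with some modulus of continuity $\omega_A$, and $A_1\in L^2$. Now $q_j$ is a conditional expectation of $A_{t_{j+3}/T}-A_{t_j/T}$. Hence $E\sum q_j^2\le3E[A_1\,\omega_A(3L/T)]\to0$.
\end{pf}

For a random path $h$ on $[0,\ell]$, with independent copies $h^1,h^2,h^3$, define
\[
D(h)=E\sup_{u\le\ell}|h_u-h_0|+E\min_{i<j}|h^i_0-h^j_0| .
\]
Thus $D(h)=0$ exactly when $h$ is constant in time and takes at most two values. Let $D_\rho$ be the value of $D$ for the conditional law of $(\mu_{\rho+u})_{u\le\ell}$ given $\G_\rho$.

\begin{lemma}\label{twopoint}
For every $\ell>0$, $\ \lim_{t_0\to\infty}\limsup_{T\to\infty}\sup_{t_0\le\rho\le T}ED_\rho=0$.
\end{lemma}

\begin{pf}
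Fix $\zeta>0$, and call a jump of $\xi$ big if its size exceeds $\zeta$. Let $\tau_1<\tau_2<\cdots$ be the finitely many times of big jumps, and let $\tau_0=0$. We can choose $\delta\in(0,1)$, then $C$, and then $L=\max(C/\zeta,\ell)$, so that the following hold outside an event of probability $\zeta$, for all large $T$ and any given $\rho\ge L$.
\begin{enumerate}
\item[(a)] The $\tau_j$ are more than $\delta$ apart. Moreover $|\xi_s-\xi_{s'}|\le2\zeta$ if $0\le s'-s\le\delta$ and $(s,s']$ contains no $\tau_j$.
\item[(b)] $|W_t-W_{T\tau_j}|\le\zeta|t-T\tau_j|+C$ for all $t\ge0$ and $j\ge0$.
\item[(c)] $|W_t|\le\zeta\delta T/4$ for all $t\le T$.
\item[(d)] $|\rho-T\tau_j|>L$ for all $j\ge1$.
\end{enumerate}
Here (a) uses the c\`adl\`ag property. Items (b) and (c) use independence and the law of large numbers for $W$, forwards and backwards from $T\tau_j$. Item (d) is Lemma \ref{detect}. By (a) and (d), $\sup_{u\le\ell}|\mu_{\rho+u}-\mu_\rho|\le2\zeta$.

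Take three copies of $(\xi,W)$ that are conditionally independent given $\G_\rho$. They share the time $t=\rho$ and the path of $R$ on $[0,t]$. Except with probability $3\zeta$, all three satisfy (a)--(d). Put $b_i=\mu^i_t$ and $w=\delta T/2$. We claim that two of the $b_i$ are then within $34\zeta$ of each other.

If $t\le2w$, then (a) and (b) give $|b_i-R_t/t|\le4\zeta$ for each $i$, and the claim holds. So let $t>2w$. Put
\[
y=(R_t-R_{t-w})/w,\qquad y'=(R_{t-w}-R_{t-2w})/w,
\]
and call copy $i$ \emph{calm} if $|b_i-y|\le17\zeta$. By (a) and (c), a copy with no big jump in $(t-w,t]$ is calm. So a copy that is not calm has exactly one big jump in $(t-2w,t]$, at a time $c_i\in(t-w,t-L)$. Let $a_i=\mu^i_{c_i-}$. Then $\mu^i$ is within $2\zeta$ of $a_i$ on $[t-2w,c_i)$, and within $2\zeta$ of $b_i$ on $[c_i,t]$. In particular $|a_i-y'|\le3\zeta$.

Suppose that copies 1 and 2 are not calm and that $c_1\le c_2$. Put $u=c_2-c_1$ and $v=t-c_2$, so that $C\le\zeta v$. By (b),
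\begin{align*}
|R_{c_2}-R_{c_1}-b_1u|&\le3\zeta u+C,&|R_t-R_{c_1}-b_1(u+v)|&\le3\zeta(u+v)+C,\\
|R_{c_2}-R_{c_1}-a_2u|&\le3\zeta u+C,&|R_t-R_{c_2}-b_2v|&\le3\zeta v+C .
\end{align*}
If $u>v$, the two inequalities on the left give $|b_1-a_2|\le8\zeta$, hence $|b_1-a_1|\le14\zeta$. Then $\mu^1$ is within $16\zeta$ of $b_1$ on $[t-w,t]$, so copy 1 is calm by (c). This is a contradiction. Therefore $u\le v$, and the three inequalities not involving $a_2$ give
\[
|b_1-b_2|\,v\le6\zeta(u+v)+3C\le15\zeta v .
\]
Among three copies, either two are calm or two are not, so the claim follows. Thus $ED_\rho\le(36+8M)\zeta$.
\end{pf}

\subsection{A feedback control}

Fix $K>0$ and $\Lambda>1$. A \emph{local model} on $[0,\ell]$ is a random pair $(h,\psi)$, where $h$ is a c\`adl\`ag path with $|h|\le M$, and $\psi\in[1,\Lambda]$. It is observed through $R=\int h\,du+W$, with $W$ independent of the pair. We define $\mathbb G$, $\hat\mu$ and $P_\gamma$ as in Section 2, and put
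\[
N_u=E[\psi|\G_u],\qquad\sigma_u=\mathrm{Cov}(\psi,h_u|\G_u)/N_u .
\]
Let $L_u=\exp(\int_0^uh\cdot dR-\frac12\int_0^u|h|^2dv)$, and let $E'$ integrate over $(h,\psi)$ with $R$ held fixed. The Kallianpur--Striebel formula \cite{Ka} gives
\begin{equation}\label{ks}
\hat\mu_u=\frac{E'[h_uL_u]}{E'[L_u]},\qquad N_u=\frac{E'[\psi L_u]}{E'[L_u]},\qquad\sigma_u=\frac{E'[\psi h_uL_u]}{E'[\psi L_u]}-\hat\mu_u,
\end{equation}
and It\^o's formula gives $dN=N\sigma\cdot d\widehat W$.

The control $\gamma=\sigma$ would reweight the model by $\psi$, but it may violate $|\gamma|\le K$. We use instead
\begin{equation}\label{fb}
\gamma=\Pi(k\sigma),\qquad k\ge1 .
\end{equation}
Under $P_\gamma$, the drift of $\log N$ is $\gamma\cdot\sigma-\frac12|\sigma|^2$, which is nonnegative when $|\sigma|\le K$. Also $|\gamma|^2\le k\,\gamma\cdot\sigma$, and $N\in[1,\Lambda]$ has drift $N\gamma\cdot\sigma$. So, over any interval on which (\ref{fb}) is used,
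\begin{equation}\label{fbent}
E_\gamma\int|\gamma|^2du\le k\Lambda .
\end{equation}

\begin{lemma}\label{stab}
Let local models satisfy $\sup_u|h^j_u-h_u|+|\psi^j-\psi|\to0$ in probability. Use in each of them either (\ref{fb}), or one fixed nonanticipative functional of $R$ bounded by $K$. Then $E_\gamma\Phi(N_\ell,\sigma_\ell)$ converges to its value in the limit model, for every continuous $\Phi$.
\end{lemma}

\begin{pf}
Let $R$ be a Brownian motion independent of all the pairs. Then $L^j_u\to L_u$ in probability, with bounded moments of all orders. So the bounded quantities in (\ref{ks}) converge in Wiener measure for each $u$. Hence the Girsanov densities associated with the drifts $\hat\mu+\gamma$ converge in probability. By Scheff\'e's lemma they converge in $L^1$, and the assertion follows.
\end{pf}

The next lemma shows that, in a nearly two-point model, the gain made while $\sigma$ is small pays for the loss that may follow.

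\begin{lemma}\label{gain}
There are $\eps_1\in(0,K]$, $k\ge1$, $\ell>0$ and $\eta>0$, depending only on $d,M,K,\Lambda$, with the following property. In every local model on $[0,\ell]$ with $|\sigma_0|=\eps_1$ and $D(h)\le\eta$, the control (\ref{fb}) gives
\[
G:=E_\gamma\Big[\log N_\ell-\log N_0-\frac{\log\Lambda}{\eps_1}|\sigma_\ell|\Big]\ge0 .
\]
\end{lemma}

\begin{pf}
\textbf{Step 1: two-point models.} Suppose $D(h)=0$ and $|\sigma_0|=\eps_1$, with $\eps_1$ to be chosen. Then $h$ takes exactly two values $a,b$, on which $\psi$ has different conditional means $\psi_a<\psi_b$. Put $r=\psi_b/\psi_a\in(1,\Lambda]$ and $\Delta=|b-a|\le2M$. Let $J$ be the posterior probability of $b$, and let $j=J_0$. Then
\[
N=\psi_a(1+(r-1)J),\qquad\sigma=(b-a)(J'-J),\qquad J':=\frac{rJ}{1+(r-1)J}.
\]
Since $J'-J=(r-1)J(1-J)/(1+(r-1)J)$, we obtain
\begin{equation}\label{rel}
\eps_1\le\Delta(r-1)j(1-j)\le\Lambda\eps_1,\qquad\Delta\ge\eps_1,\qquad|\sigma|\ge\frac{4\eps_1}\Lambda J(1-J).
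\end{equation}
In particular $j$ lies in the compact set $I=\{x:x(1-x)\ge\eps_1/(2M\Lambda)\}$.

The control points along $b-a$, and its size is a function $g(J)$. So $dJ=\Delta J(1-J)(g(J)du+dB')$ for a scalar Brownian motion $B'$. Let $s$ be the scale function with $s(0)=0$ and $s(1)=1$. Its density $w$ satisfies
\[
-(\log w)'(x)=\frac{2g(x)}{\Delta x(1-x)}\in[0,2k\Lambda].
\]
For a positive integrable function $w$ write
\[
A[w](x)=\frac{x^{-1}\int_0^xw}{(1-x)^{-1}\int_x^1w}.
\]
Then $\frac{s(j)}{1-s(j)}=\frac j{1-j}A[w](j)$. Also $A[w]\ge A[\tilde w]$ whenever $w/\tilde w$ is nonincreasing.

\textbf{Step 2: choice of $\eps_1$ and $k$.} We arrange that $A[w](j)\ge r$, which is equivalent to $s(j)\ge J_0'$.

If $\Delta\le K$, then $|\sigma|\le K$ and hence $|\gamma|\ge|\sigma|$. So we may take $\tilde w(x)=(1+(r-1)x)^{-2}$, for which $A[\tilde w]\equiv r$.

Now let $\Delta>K$. By (\ref{rel}),
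\[
r\le r^*(j),\qquad r^*(x):=\min\Big\{\Lambda,\ 1+\frac{\Lambda\eps_1}{Kx(1-x)}\Big\}.
\]
Put $\kappa=\min(K/M,1/2)$ and $w_0(x)=((1-x)/x)^\kappa$. The function $A[w_0]$ is continuous, exceeds $1$ on $(0,1)$, and tends to $\infty$ at both ends. Thus $x(1-x)(A[w_0](x)-1)$ is bounded away from zero on the compact set $\{A[w_0]\le\Lambda\}$. We can therefore fix $\eps_1\le K$ so small that $r^*<A[w_0]$ on $(0,1)$.

Let $w_\delta$ equal $w_0$ on $[\delta,1-\delta]$, extended continuously by constants. As $\delta\downarrow0$, $A[w_\delta]\to A[w_0]$ uniformly on $I$. Fix $\delta$ with $A[w_\delta]\ge r^*$ on $I$. By (\ref{rel}) we can fix $k$ so large that $g=K$ on $[\delta,1-\delta]$. Since $2K/\Delta\ge\kappa$, the ratio $w/w_\delta$ is nonincreasing. Hence $A[w](j)\ge r$.

\textbf{Step 3: choice of $\ell$.} Under $P$ we have
\[
E\sqrt{J_\ell(1-J_\ell)}=\sqrt{j(1-j)}\,e^{-\Delta^2\ell/8}\le e^{-\eps_1^2\ell/8}.
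\]
By (\ref{ent}) and (\ref{fbent}), $E_\gamma[J_\ell(1-J_\ell)]\to0$ as $\ell\to\infty$, uniformly over our two-point models. Both $|s(J)-J|$ and $|\sigma|$ are at most $CJ(1-J)$, with a uniform constant. Moreover $E_\gamma s(J_\ell)=s(j)\ge J_0'$, and $\log N_\ell\ge\log\psi_a+J_\ell\log r$ by concavity. Therefore, uniformly,
\[
G\ge J_0'\log r-\log(1+(r-1)j)-o(1).
\]
The first two terms form the relative entropy of the Bernoulli laws with parameters $J_0'$ and $j$. By Pinsker's inequality it is at least $2(J_0'-j)^2\ge\eps_1^2/(2M^2)$. Fix $\ell$ such that $G\ge\eps_1^2/(4M^2)$ in all these models.

\textbf{Step 4: choice of $\eta$.} If no $\eta$ works, there are local models with $|\sigma_0|=\eps_1$, $D(h^j)\to0$ and $G<0$. Along a subsequence they converge in law to a model with $D(h)=0$ and $|\sigma_0|=\eps_1$. The limit paths are constant, so Skorokhod's representation makes the convergence almost sure and uniform. Lemma \ref{stab} then contradicts Step 3.
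\end{pf}

\subsection{The limit of the nonlinear expectation}

We can now prove the main theorem.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, let $K>0$ and let $F$ be a bounded $\sigma(\xi)$-measurable random variable. For every $\delta>0$ there are controls $\gamma^T\in\mathcal B$ such that
\[
\sup_TE_{\gamma^T}\int_0^T|\gamma^T|^2dt<\infty,\qquad
\limsup_{T\to\infty}E_{\gamma^T}F\le\cM\Big[\essinf_{\{\xi_0\in\Theta_i\}}F\Big]+\delta .
\]
In particular, if the open $K$-neighbourhood of the support of $\xi_0$ is connected, then
\[
\lim_{T\to\infty}\cE_T[F]=\essinf F .
\]
\end{theorem}

\begin{pf}
Fix $\alpha\ge1$ and put $\psi=\exp(\alpha(\|F\|_\infty-F))$. Choose $\Lambda>1$ with $\psi\le\Lambda$, and take $\eps_1,k,\ell,\eta$ from Lemma \ref{gain}. Define $N$ and $\sigma$ from the pair $(\mu,\psi)$.

\textbf{Step 1: two preliminary facts.} First, $\sigma$ has continuous paths. This follows from (\ref{ks}) by dominated convergence, because $E'\sup_{t\le T}L_t<\infty$ a.s.\ and $\xi$ has no fixed time of discontinuity. Second,
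\begin{equation}\label{rec}
E|\psi-N_{T-\ell}|^2\to0\qquad(T\to\infty).
\end{equation}
Indeed, $R_{sT\wedge(T-\ell)}/T\to\int_0^s\xi_udu$ in probability, uniformly in $s\le1$. Since $\xi_1=\xi_{1-}$, the variable $\psi$ is a measurable function of this primitive. Approximating it in $L^2$ by bounded continuous functions gives (\ref{rec}).

\textbf{Step 2: the control.} Let $g(\xi_0)=E[\psi|\xi_0]$, and put
\[
\Psi=\max_{p\in\mathcal Q}\sum_ip_i\log E[\psi|\xi_0\in\Theta_i]\ \le\ \max_{p\in\mathcal Q}\sum_ip_i\esssup_{\Theta_i}\log g .
\]
Apply Theorem \ref{static}(i) to $-\log g$. It gives a time $t_1$ and a functional $\gamma^0$ of $R$ on $[0,t_1]$ such that $E_{\gamma^0}\log g(\xi_0)\ge\Psi-\delta/3$ in the model with constant drift $\xi_0$.

For $t_1\le t_0<T$, let $\gamma$ equal $\gamma^0$ on $[0,t_1]$, zero on $(t_1,t_0]$, and the feedback (\ref{fb}) on $(t_0,T]$. By (\ref{fbent}),
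\begin{equation}\label{bdd}
E_\gamma\int_0^T|\gamma|^2dt\le K^2t_1+k\Lambda ,
\end{equation}
whatever $t_0$ and $T$ are. As $T\to\infty$, $\mu\to\xi_0$ uniformly on $[0,t_0]$. In the limit model $N_{t_0}=E[g(\xi_0)|\G_{t_0}]$. So Lemma \ref{stab} and Jensen's inequality give
\begin{equation}\label{start}
\lim_{T\to\infty}E_\gamma\log N_{t_0}\ge\Psi-\delta/3 .
\end{equation}

\textbf{Step 3: alarms.} Put $\rho_0'=t_0$ and
\[
\rho_i=\inf\{t\ge\rho_{i-1}':|\sigma_t|\ge\eps_1\}\wedge T,\qquad
\rho_i'=\inf\{t\ge\rho_i+\ell:|\sigma_t|\le\eps_1\}\wedge T .
\]
Call $\rho_i$ an \emph{alarm} if $\rho_i<T$. There are at most $1+T/\ell$ alarms. Call an alarm \emph{regular} if
\[
|\sigma_{\rho_i}|=\eps_1,\qquad\rho_i\le T-\ell,\qquad D_{\rho_i}\le\eta .
\]
Let $\rho^*$ be the first alarm that is not regular, or $T$ if there is none. It is a stopping time. By continuity, $|\sigma_{\rho_i}|=\eps_1$ can fail at an alarm only if $|\sigma_{t_0}|>\eps_1$. Hence
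\[
P(\rho^*<T)\le P(|\sigma_{t_0}|>\eps_1)+P(T-\ell<\rho^*<T)+ED_{\rho^*}/\eta .
\]
For the first term,
\[
E|\sigma_{t_0}|\le\Lambda\big(E|\mu_{t_0}-R_{t_0}/t_0|^2\big)^{1/2}\to\Lambda\sqrt{d/t_0}\qquad(T\to\infty).
\]
For the second, $\rho=\rho^*\vee(T-\ell)$ satisfies $E|\sigma_\rho|^2\le M^2E|\psi-N_{T-\ell}|^2\to0$, while $|\sigma_\rho|\ge\eps_1$ on the event concerned. Lemma \ref{twopoint} handles the third term. Using (\ref{ent}) and (\ref{bdd}), we conclude that
\begin{equation}\label{irr}
\lim_{t_0\to\infty}\limsup_{T\to\infty}P_\gamma(\rho^*<T)=0 .
\end{equation}

\textbf{Step 4: the gain.} On $[\rho_{i-1}',\rho_i)$ we have $|\sigma|\le\eps_1\le K$, so $\log N$ is a $P_\gamma$-submartingale there.

Consider a regular alarm $\rho_i$. By the strong Markov property of $W$, given $\G_{\rho_i}$ the pair $((\mu_{\rho_i+u})_{u\le\ell},\psi)$ is a local model. Its processes in (\ref{ks}) are the shifted $\hat\mu$, $N$ and $\sigma$, and Lemma \ref{gain} applies to it. Also $\rho_i'=\rho_i+\ell$ unless $|\sigma_{\rho_i+\ell}|>\eps_1$. So
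\[
\log N_{\rho_i'}\ge\log N_{\rho_i+\ell}-\frac{\log\Lambda}{\eps_1}|\sigma_{\rho_i+\ell}| .
\]
Hence $E_\gamma[\log N_{\rho_i'}|\G_{\rho_i}]\ge\log N_{\rho_i}$ at every regular alarm. Summing up to $\rho^*$ gives
\[
E_\gamma\log N_T\ge E_\gamma\log N_{t_0}-P_\gamma(\rho^*<T)\log\Lambda .
\]
By (\ref{rec}), (\ref{ent}) and (\ref{bdd}), $E_\gamma|\log N_T-\log\psi|\to0$. For a fixed large $t_0$, (\ref{start}) and (\ref{irr}) therefore give $\liminf_TE_\gamma\log\psi\ge\Psi-2\delta/3$. In terms of $F$,
\[
\limsup_{T\to\infty}E_\gamma F\le\cM\Big[-\frac1\alpha\log E\big[e^{-\alpha F}\,\big|\,\xi_0\in\Theta_i\big]\Big]+\frac{2\delta}3 .
\]
As $\alpha\to\infty$, the entries of $\cM$ converge to $\essinf_{\{\xi_0\in\Theta_i\}}F$. Choosing $\alpha$ large proves the first assertion. The second follows, since $P_\gamma\sim P$ gives $\cE_T[F]\ge\essinf F$.
\end{pf}

\begin{remark}\rm
Neither connectedness nor quasi-left-continuity can be dropped from the last assertion. Example \ref{two} shows the first. For the second, let $\xi$ equal a fixed number before time $1/2$ and the two-point variable of that example afterwards. The same submartingale gives $\cE_T[1_{\{\xi_1=b\}}]\ge s(j)>0$.
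\end{remark}

\subsection{The optimal growth rate}

Recall that $\|\xi\|^2=\int_0^1|\xi_s|^2ds$ and $r_*=\essinf\|\xi\|$. For the lower bound we need one more condition.

\begin{assumption}\label{unif}
For every $\delta>0$,
\[
\lim_{h\downarrow0}\ \sup_s\Big\|P\Big(\sup_{s\le u\le s+h}|\xi_u-\xi_s|>\delta\,\Big|\,\mathcal F^\xi_s\Big)\Big\|_\infty=0 .
\]
\end{assumption}

It holds for continuous functions of Feller processes on compact spaces, and for It\^o processes with bounded coefficients.

\begin{theorem}\label{growth}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] If $K=0$, then $V_T/T\to\frac12E\|\xi\|^2$.
\item[(ii)] Let $K>0$, and suppose that $\|\xi\|$ has essential infimum $r_*$ on each event $\{\xi_0\in\Theta_i\}$. This holds if $O$ is connected, or if $\xi$ is an irreducible finite Markov chain. Then
\[
\limsup_TV_T/T\le\tfrac12r_*^2 .
\]
The same bound holds if $-K|z|$ in (\ref{bsde}) is replaced by any Lipschitz generator $f(z)\le-K\min(|z|,|z|^2)$.
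\item[(iii)] Under Assumption \ref{unif}, $\ \liminf_TV_T/T\ge\frac12(r_*-K)_+^2$.
\end{enumerate}
\end{theorem}

\begin{pf}
For $s\in(0,1]$, compare $\hat\mu_{sT}$ with the estimator $(R_{sT}-R_{sT-\sqrt T})/\sqrt T$. This shows $E|\hat\mu_{sT}-\xi_s|^2\to0$. Hence $T^{-1}\int_0^T|\hat\mu|^2dt\to\|\xi\|^2$ in probability, and Lemma \ref{dual} gives (i).

For (ii), take the controls of Theorem \ref{main} with $F=\|\xi\|^2$. Their relative entropies are bounded, so by (\ref{ent}),
\[
\frac1TE_\gamma\int_0^T|m^\gamma|^2dt=E_\gamma\|\xi\|^2+o(1)\le r_*^2+\delta+o(1).
\]
Now apply Lemma \ref{dual}. For a general generator, $f(z)-\gamma\cdot z\le|\gamma|^2/(4K)$ when $|\gamma|\le K$. Thus
\[
Y_0\le E_\gamma\log X_T+\frac1{4K}E_\gamma\int_0^T|\gamma|^2dt,
\]
and the last term is bounded in $T$.

For (iii), fix $\eps>0$ and divide $[0,T]$ into $l=\lceil\eps T\rceil$ equal blocks. Let $\xi^l$, $m^l$, $W^l$, $B^l$ be the step functions on $[0,1]$ given by the block averages of $\mu\,dt$, $m^\gamma dt$, $dW$, $dB$. Then $m^l=\xi^l+W^l-B^l$, and $\|m^l\|^2\le T^{-1}\int_0^T|m^\gamma|^2dt$.

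Call a block bad if $\mu$ moves by more than $\delta$ from its initial value in it. By Assumption \ref{unif}, the probability that at least $\delta l$ blocks are bad is at most $2^lp_l^{\delta l}$, where $p_l\to0$. Since $\KL(P_\gamma|P)\le K^2T/2$, (\ref{ent}) shows that $E_\gamma\|\xi-\xi^l\|^2\to0$, uniformly in $\gamma$.

Next, $E_\gamma\|B^l\|^2=dl/T$. Under $P$, $T\|W^l\|^2$ is chi-square with $dl$ degrees of freedom. The variational formula for relative entropy gives, for $0<\lambda<1$,
\[
E_\gamma\|W^l\|^2\le\frac1\lambda\Big(K^2+\frac{dl}T\log\frac1{1-\lambda}\Big).
\]
Apply Minkowski's inequality and Lemma \ref{dual}. Letting $T\to\infty$, then $\eps\downarrow0$, then $\lambda\uparrow1$, we get $\liminf(2V_T/T)^{1/2}\ge r_*-K$.
\end{pf}

An investor who is told the path $\xi$ in advance, and who has the same K-ignorance about $W$, attains on average the rate $\frac12E\int_0^1(|\xi_s|-K)_+^2ds$. Suppose that $\Theta$ is connected and $\|\xi\|$ is not a.s.\ constant. By Theorem \ref{growth}, this information is worth $o(T)$ when $K=0$. It is worth at least $cT$ for all small $K>0$ and large $T$, with $c>0$ independent of $K$.

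\begin{example}\rm
Let $d=1$, and let $\xi$ be a Markov chain on $\{a,b\}$ with $0<K\le a<b$. Let its jump rates $q_{ab},q_{ba}$ be positive, and let its initial law charge both states. Here the exact rate can be found. Put $\Delta=b-a$ and $p_t=P(\mu_t=a|\G_t)$. Under $\gamma\equiv-K$, the Wonham equation is
\[
dp=\Big(\frac{q_{ba}(1-p)-q_{ab}p}T+K\Delta p(1-p)\Big)dt-\Delta p(1-p)dB .
\]
Fix $0<\kappa<1$ with $\kappa\le2K/\Delta$. It\^o's formula for $p$ and for $p^{1-\kappa}$ gives
\[
E_\gamma\int_0^Tp(1-p)dt\le C,\qquad E_\gamma\int_0^Tp^{-\kappa}(1-p)dt\le CT .
\]
By H\"older's inequality, $E_\gamma\int_0^T(1-p)dt\le CT^{1/(1+\kappa)}$. Lemma \ref{dual} now yields
\[
\tfrac12(a-K)^2T\le V_T\le\tfrac12(a-K)^2T+CT^{1/(1+\kappa)} .
\]
The lower bound is guaranteed by the constant proportion $a-K$. So an investor who never looks at the data attains the optimal rate, however rare the bad regime is.
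\end{example}

\section{Small ambiguity}

We return to a constant drift and ask how long the effect takes to appear. For $x\in\Theta$ and $\tau>0$, let
\[
h_\tau(x)=\min\big\{|y|^2:\ y\text{ is joined to }x\text{ by a curve in }\Theta\text{ of length at most }\tau\big\}.
\]
By the Arzel\`a--Ascoli theorem, the minimum is attained and $h_\tau$ is lower semicontinuous. If $\Theta$ is convex and contains $0$, then $h_\tau(x)=(|x|-\tau)_+^2$.

\begin{theorem}\label{speed}
Let the drift be constant with compactly supported prior $\nu$. Suppose that $\underline\nu(r)\ge\exp(-r^{-a})$ for some $a>0$ and all small $r$. If $K\to0$ and $K\log T\to\tau\in(0,\infty)$, then
\[
\frac{V_T}T\longrightarrow\frac12\int h_\tau\,d\nu .
\]
\end{theorem}

\begin{pf}
\textbf{Step 1: upper bound.} Fix a small $\eta>0$, and put $\beta=\eta K$ and $t_1=K^{-a-3}$. Then $\beta^2t_1\to\infty$, and $\eps(t_1)\le\beta$ for small $K$. Use $\gamma=0$ until $t_1$.

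Cover $\Theta$ by finitely many closed balls of radius $\beta/4$ that meet it. In each ball choose a minimizer of $h_\tau$ and an optimal curve starting from it. Among the chosen points within $\beta$ of $\bar R_{t_1}$, select a point $x$ with the least value of $h_\tau$. With probability tending to one, $|\bar R_{t_1}-\theta|\le\beta/2$. In that case $x$ exists and $h_\tau(x)\le h_\tau(\theta)$.

Follow the curve from $x$ to its end with $t|\dot y_t|=K-5\beta$, using Lemma \ref{steer}(i). By time $\eta T$, the length still to be covered is at most $5\eta\tau+o(1)$. So, with probability tending to one,
\[
|m^\gamma_t|\le\sqrt{h_\tau(x)}+5\eta\tau+o(1)\qquad\text{on }[\eta T,T].
\]
Apply Lemma \ref{dual} and let $\eta\downarrow0$.

\textbf{Step 2: lower bound.} Take arbitrary controls, and put $t_0=1/K$. Below, $o_P(1)$ denotes convergence to zero in $P_\gamma$-probability. By (\ref{ito}), $E_\gamma H_{t_0}=O(\log t_0)$. So (\ref{conf}) gives $\sup_{t_0\le t\le T}d_\Theta(\bar R_t)=o_P(1)$.

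Let $k_t=K+t^{-1/3}$. From $|v|\le k_t/2+|v|^2/(2k_t)$ and (\ref{ito}),
\[
\int_{t_0}^T\frac{|v|}tdt\le\int_{t_0}^T\Big(\frac{k_t}{2t}+\frac{K^2+d/t}{2tk_t}\Big)dt+\int_{t_0}^T\frac{e\cdot dB}{tk_t}-\int_{t_0}^T\frac{dH}{tk_t}.
\]
The first integral on the right is at most $K\log T+o(1)$. The second tends to zero in $L^2(P_\gamma)$, because $tk_t\ge t^{2/3}$ and $E_\gamma|e_t|^2\le C$. Since $H\ge0$ and $tk_t$ increases, integration by parts bounds the last term, with its sign, by $H_{t_0}t_0^{-2/3}=o_P(1)$.

Also $\sup_t|\int_{t_0}^ts^{-1}dB_s|=o_P(1)$. By (\ref{ito}), $\bar R$ on $[t_0,T]$ is therefore uniformly within $o_P(1)$ of a curve of length at most $\tau+o_P(1)$.

Let $h^\delta(x)$ be the infimum of $|y|^2$ over the endpoints $y$ of curves in $\{d_\Theta\le\delta\}$ that start within $\delta$ of $x$ and have length at most $\tau+\delta$. Truncate $h^\delta$ at $M^2$. We have shown that $|\bar R_T|^2\ge h^\delta(\bar R_{t_0})-o_P(1)$.

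On $\G_{t_0}$ the measures $P_\gamma$ and $P$ merge in total variation, because $K^2t_0\to0$. Under $P$, $\bar R_{t_0}\to\theta$. Hence Lemma \ref{dual} and (\ref{jensen}) give
\[
\liminf V_T/T\ge\frac12\int h^{2\delta}d\nu .
\]
By the Arzel\`a--Ascoli theorem, $h^{2\delta}\uparrow h_\tau$ on $\Theta$ as $\delta\downarrow0$. Monotone convergence finishes the argument.
\end{pf}

\begin{remark}\rm
In this regime the growth rate is that of an investor who may have every possible value of $\theta$ displaced by up to $K\log T$ along the support. So for a constant drift the loss builds up on a logarithmic time scale. With switching regimes it can be much faster: in the last example of Section 4, the worst rate is approached at polynomial speed.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BG} N. B\"auerle and S. Grether, Extremal behavior of long-term investors with power utility, arXiv:1703.04423, 2017.

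\bibitem{BCNP} C. Bernardin, R. Chhaibi, J. Najnudel and C. Pellegrini, To spike or not to spike: the whims of the Wonham filter in the strong noise regime, arXiv:2211.02032.

\bibitem{CE} Z. Chen and L. Epstein, Ambiguity, risk, and asset returns in continuous time, Econometrica 70 (2002), 1403--1443.

\bibitem{ES1} L. Epstein and M. Schneider, IID: independently and indistinguishably distributed, J. Econom. Theory 113 (2003), 32--50.

\bibitem{ES2} L. Epstein and M. Schneider, Learning under ambiguity, Rev. Econ. Stud. 74 (2007), 1275--1303.

\bibitem{FII} M. Frick, R. Iijima and Y. Ishii, Belief convergence under misspecified learning: a martingale approach, Rev. Econ. Stud. 90 (2023), 781--814.

\bibitem{JSh} J. Jacod and A. N. Shiryaev, Limit Theorems for Stochastic Processes, 2nd ed., Springer, 2003.

\bibitem{JS} S. Ji and X. Shi, Recursive utility maximization under partial information, arXiv:1605.05802, 2016.

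\bibitem{Ka} G. Kallianpur, Stochastic Filtering Theory, Springer, 1980.

\bibitem{Kn} T. Knispel, Asymptotics of robust utility maximization, Ann. Appl. Probab. 22 (2012), 172--212.

\bibitem{LLM} Z. Liang, Y. Liu and X. Ma, Robust Bayesian portfolio optimization with discrepancy-based posterior ambiguity, arXiv:2606.17643, 2026.

\bibitem{Li} H. Liu, Dynamic portfolio choice under ambiguity and regime switching mean returns, J. Econom. Dynam. Control 35 (2011), 623--640.

\bibitem{Mi} J. Miao, Ambiguity, risk and portfolio choice under incomplete information, Ann. Econ. Finance 10 (2009), 257--279.

\bibitem{Pe} S. Peng, Nonlinear Expectations and Stochastic Calculus under Uncertainty, Springer, 2019.

\bibitem{SV} M. Santha and U. Vazirani, Generating quasi-random sequences from semi-random sources, J. Comput. System Sci. 33 (1986), 75--87.

\end{thebibliography}

\end{document}
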